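\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\unit}{unit}

\title{Parameter-free convex minimization\\ with the regret of tuned AdaGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cumulative regret of subgradient methods on a fixed convex function, over a closed convex set, when the distance $D$ from the initial point to a minimizer is unknown. Earlier guarantees exceed that of optimally tuned AdaGrad by logarithmic factors. We remove these factors. Our method has regret $O\big(D\sqrt{\sum_t\|g_t\|^2}\big)$, plus an additive cost of order $\gamma_0+D\log(D/\gamma_0)/\log\log(D/\gamma_0)$ times the largest subgradient norm, where $\gamma_0$ is an arbitrary initial guess. It uses one subgradient and one projection onto the set per round, and needs no function values, horizon or Lipschitz condition. We also prove that the additive cost is optimal, and we determine its sharp asymptotic constant.
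\end{abstract}

\section{Introduction}

Let $f$ be a convex function with a minimizer $x_*$ on a closed convex set $\Theta\subseteq\R^d$, which need not be bounded. A first-order method starts at $x_1\in\Theta$, visits points $x_2,x_3,\ldots$ of $\Theta$, and receives a subgradient $g_t$ at each $x_t$. We charge the method for every point that it visits, through the cumulative regret $R_T$. Throughout,
\[
R_T=\sum_{t=1}^T\big(f(x_t)-f(x_*)\big),\qquad D=\|x_1-x_*\|,\qquad S_T=\sum_{t=1}^T\|g_t\|^2,\qquad G_T=\max_{t\le T}\|g_t\|.
\]
If $D$ is given, \textsc{AdaGrad}~\cite{SM10,DHS11}, run on the points of $\Theta$ within distance $D$ of $x_1$, guarantees
\begin{equation}\label{eq:tuned}
R_T\le c\,D\sqrt{S_T}.
\end{equation}
For $L$-Lipschitz functions this is $O(LD\sqrt T)$, the optimal dimension-free order~\cite{NY83}.

Chzhen, Giraud and Stoltz~\cite{CGS23} approach~\eqref{eq:tuned} with no knowledge of $D$ and no Lipschitz condition. Given any $\gamma_0>0$, and with $D_{\gamma_0}=D\vee\gamma_0$, their \textsc{Free AdaGrad} satisfies (Theorem~1 of~\cite{CGS23}, in the explicit form of their Corollary~1)
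\begin{equation}\label{eq:cgs}
R_T\le D_{\gamma_0}\sqrt{(1+S_{T+1})\log\big(e(1+S_{T+1})\big)\log_2\frac{2D_{\gamma_0}}{\gamma_0}}\;\Big[6\log\log\big(e(1+S_T)\big)+6.5\Big].
\end{equation}
They ask whether one can reach, in this setting, the smaller logarithmic factors that online learning provides when $L$ is known. We show that no logarithmic factor is needed in front of $D\sqrt{S_T}$.

\medskip\noindent\textbf{Main contributions.} Set
\[
\Lambda(x)=\frac{\log(x\vee16)}{\log\log(x\vee16)},\qquad \Lambda=\Lambda(D/\gamma_0).
\]
\begin{enumerate}
\item Under the assumptions of~\cite{CGS23}, we obtain $R_T=O\big(D\sqrt{S_T}+(\gamma_0+D\Lambda)G_T\big)$ for all $T$. The leading term is that of~\eqref{eq:tuned}, and it does not involve $\gamma_0$.
\item The same run satisfies $R_T=O\big(D\sqrt{\Lambda S_T}+\gamma_0G_T\big)$.
\item Both $\Lambda$ and $\sqrt\Lambda$ are optimal, even for randomized methods that see function values and know $L$ and $T$. The best asymptotic coefficient of $D\Lambda G_T$ is exactly $1$.
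\end{enumerate}

\noindent\textbf{Notation.} Norms, inner products and projections are Euclidean, and $\mathbb B$ is the closed unit ball. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, $[a]_+=a\vee0$, and $\log_2^+x=\log_2(x\vee1)$. We put $\unit(v)=v/\|v\|$, with $\unit(0)=0$. The letter $c$ stands for universal constants. Finally, $\delta_t=f(x_t)-f(x_*)$ and $\Delta=\delta_1$, so that $\Delta\le D\|g_1\|\le DG_T\le D\sqrt{S_T}$.

\section{Main result}\label{sec:main}

All upper bounds are proved under the following assumption.

\begin{assumption}\label{ass}
The set $\Theta\subseteq\R^d$ is closed and convex, and contains $x_1$. The function $f:\Theta\to\R$ is convex and has a minimizer $x_*$. At each $x\in\Theta$, the oracle returns a vector $g$ such that $f(u)\ge f(x)+\ip{g}{u-x}$ for all $u\in\Theta$.
\end{assumption}

Our method, \textsc{Anchored AdaGrad}, is Algorithm~\ref{algo}. It relies on two routines.
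\begin{itemize}
\item $\textsc{Query}(w)$ opens a new round $t$. It sets $w_t=w$, plays $x_t=\Proj_\Theta(w_t)$, receives $g_t$, and returns
\[
p_t=g_t+\big[-\ip{g_t}{\nu_t}\big]_+\nu_t,\qquad\text{where }\nu_t=\unit(w_t-x_t).
\]
\item $\textsc{Probe}(\lambda,\theta)$ uses a global vector $W$. It sets $v=-\unit(W)$ and $p=\textsc{Query}(x_1+\lambda v)$. It \emph{succeeds} if $-\ip pv>\theta\|p\|$. Otherwise it \emph{fails}, and updates $W\leftarrow W+p$.
\end{itemize}
The oracle is accessed only through \textsc{Query}, so every evaluation counts in $T$ and in $R_T$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\textsc{Anchored AdaGrad}}\label{algo}
\KwIn{$x_1\in\Theta$, $\gamma_0>0$; by default, $m_k=2k^{1/6}$ and $\theta_k=k^{-1/6}$ for $k\ge1$}
$W\leftarrow0$,\quad $I\leftarrow1$\;
\lWhile{$\textsc{Probe}(\gamma_0/I^2,\,1/I)$ fails}{$I\leftarrow I+1$}\label{l:start}
$r\leftarrow\gamma_0/I^3$,\quad $y\leftarrow x_1$,\quad $\sigma\leftarrow\|g_1\|/4$\tcp*[r]{radius, anchor, slope}
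$z\leftarrow0$,\quad $V\leftarrow\|g_1\|^2$,\quad $(Q,n,X)\leftarrow(0,0,0)$,\quad $k\leftarrow0$\;
\While{true}{
  $p\leftarrow\textsc{Query}(y+rz)$,\quad $q\leftarrow-\ip pz$\tcp*[r]{this plays $x_t$}
  \eIf{$q>\sigma$}{
    $r\leftarrow2r$\tcp*[r]{doubling round}
    \If{$r\ge\gamma_0$\label{l:scout}}{
      \Repeat{the probe fails}{
        $k\leftarrow k+1$, then call $\textsc{Probe}(m_kr/\theta_k,\,\theta_k)$\tcp*[r]{scouting}
        \lIf{the probe succeeds}{$r\leftarrow m_kr$}
      }
    }
  }{
    $V\leftarrow V+\|p\|^2$, then $z\leftarrow\Proj_{\mathbb B}\big(z-p/\sqrt V\big)$\tcp*[r]{gradient round}
    $(Q,n,X)\leftarrow(Q+q,\;n+1,\;X+x_t)$\;
    \If{$Q>3\sqrt V$}{
      $y\leftarrow X/n$,\ \ $\sigma\leftarrow Q/(2n)$,\ \ $r\leftarrow4r$, then $(Q,n,X)\leftarrow(0,0,0)$\label{l:phase}\tcp*[r]{new phase}
    }
  }
}
\KwOut{the points $(x_t)_{t\ge1}$}
\end{algorithm}

The \emph{start-up probes} of Line~\ref{l:start} look for a first lower bound on $D$. The first of them plays $x_1$ and fails. The main loop then works around an anchor $y$, at a radius $r$, in a direction $z$ learned by \textsc{AdaGrad}. If $f$ still decreases steeply along $z$, the radius is doubled and the direction is kept. Otherwise the direction takes a gradient step. Line~\ref{l:phase} closes a \emph{phase} and moves the anchor to the average of its gradient rounds. The \emph{scouting probes} try to enlarge the radius faster than doubling would. The method stores $O(d)$ numbers, and its trajectory is unchanged if $f$ and its subgradients are multiplied by a positive constant.

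\begin{theorem}\label{thm:main}
There is a universal constant $c$ such that, under Assumption~\ref{ass}, for all $\gamma_0>0$ and $T\ge1$, Algorithm~\ref{algo} satisfies
\[
R_T\le175\,D\sqrt{S_T}+14\,\gamma_0G_T+c\,D\Big(\Lambda G_T\wedge\sqrt{\Lambda S_T}\Big).
\]
\end{theorem}

As a function of $(D,\gamma_0,S_T)$, this bound never exceeds a constant multiple of~\eqref{eq:cgs}. If $\|g_t\|\le L$ for an unknown $L$, and $\gamma_0\le D$, it gives $R_T=O(LD\sqrt T)$ as soon as $T\ge\Lambda^2$.

Apart from~\eqref{eq:cgs}, the best regret bounds that we know for unknown $D$ come from online convex optimization. With a known $L$, coin betting gives $O\big(\gamma_0L+LD\sqrt{T\log(1+DT/\gamma_0)}\big)$~\cite{OP16}, and there are versions that adapt to $S_T$~\cite{CO18}. With an unknown $L$, further penalties appear~\cite{CB17,MK20,CM24,GKO26}. The square root of a logarithm is unavoidable against changing losses~\cite{MS12,Ora13}, so no bound valid for all online problems can yield Theorem~\ref{thm:main}. For a fixed function, \cite{Cai26} obtain a regret that is bounded in $T$, but it is linear in the dimension and requires a bound on $D$.

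A second line of work controls the error of one output point. Logarithmic overheads are obtained in~\cite{IHC23,DM23,MD24,MRVS25}, and a doubly logarithmic one in~\cite{CH22}. The overhead disappears asymptotically in~\cite{DM23}, and it disappears with exact line searches~\cite{DT20}. Recently, Jiang, Tang and Zhang~\cite{JTZ26} reached the optimal order of complexity with a parameter-free bundle-level method that uses function values. Such guarantees do not charge for the points visited during the search, which is the main difficulty here.

Several of our tools are borrowed. The split into a radius and a direction is from~\cite{CO18}, and the vector $p_t$ is the surrogate gradient of~\cite{Cut20}. Phases triggered by an accumulated gain appear in~\cite{MS12}. Lower bounds on $D$ are derived from $\delta_t\ge0$ in~\cite{CH22,DM23,CGS23}. The test $q>\sigma$ resembles the choice between serious and null steps in conjugate subgradient methods~\cite{Wol75}, and it stands in for the orthogonality that an exact line search provides in~\cite{DT20}. Inequality~\eqref{eq:anchor} below is a slope certificate, similar in spirit to those of~\cite{JTZ26}. The analysis of failed probes is a perceptron argument~\cite{Nov62}.

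\section{Warm-up: where the logarithm goes}\label{sec:warm}

This section only motivates the construction. The proofs do not depend on it.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Simplified setting.} There is no constraint, all subgradients have norm close to $L$, and the initial radius $\gamma_0$ is at most $D$.}}
\end{center}

In a doubling scheme, a phase of $n$ rounds typically ends with an inequality of the form
\begin{equation}\label{eq:warm}
\sum_{t\in\text{phase}}\big(f(x_t)-f(u)\big)\le2Q\,\|u-x_1\|\quad\text{for all }u,
\end{equation}
where the gain $Q$ is of order $L\sqrt n$. Take $u=x_*$ and add up $J\approx\log(D/\gamma_0)$ phases. The result is of order $LD\sum_j\sqrt{n_j}$. This equals $LD\sqrt{JT}$ if the phases have equal lengths, but it is $O(LD\sqrt T)$ if the lengths grow geometrically.

\medskip\noindent\textbf{Forcing the phases to grow.} Because $f$ does not change, \eqref{eq:warm} remains informative after the phase. With $\sigma=Q/(2n)$, the average $y$ of the phase satisfies $f(y)-f(x_*)\le4\sigma D$. Now query $x=y+rz$, and let $q=-\ip gz$. If $q>\sigma$, then $f(x)<f(y)-r\sigma$, which forces $r<4D$. A single subgradient thus shows that doubling is safe, and we leave this round out of the phase. Every other round has $q\le\sigma$, so at least $2n$ of them are needed to collect the gain $Q$ again.

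\medskip\noindent\textbf{Unequal subgradient norms.} In general $Q$ is of order $\sqrt{S_t}$, which may barely grow from one phase to the next. We therefore apply~\eqref{eq:warm} with $u$ equal to the average of the \emph{next} phase. The distance $\|u-x_1\|$ is then bounded by a radius, and the radii form a geometric series.

\medskip\noindent\textbf{Paying for the doubling rounds.} Each doubling round costs at most $\Delta$, and there can be about $\log_2(D/\gamma_0)$ of them. Scouting reduces this cost. A successful probe multiplies $r$ by a growing factor, so only $O(\Lambda)$ probes succeed. Each doubling is matched with a failed probe, and many failures produce a short average of subgradients, which shows that $\Delta$ is small.

\section{Meta theorem: general scouting sequences}\label{sec:meta}

We now analyze Algorithm~\ref{algo} for any non-decreasing sequence $m_k\ge2$ and any sequence $\theta_k\in(0,1]$. Define
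\begin{gather*}
K=4+\big\lfloor\log_2^+(D/\gamma_0)\big\rfloor,\qquad M=\max\big\{s\ge0:\ m_1\cdots m_s\le1\vee(D/\gamma_0)\big\},\\
\rho=\max_{k\le K}\frac{m_k}{\theta_k},\qquad A_T=\Big(G_T\sum_{k\le K}\theta_k\Big)\wedge\Big(S_T\sum_{k\le K}\theta_k^2\Big)^{1/2}.
\end{gather*}

\begin{theorem}\label{thm:meta}
Under Assumption~\ref{ass}, for all such sequences, all $\gamma_0>0$ and all $T\ge1$,
\[
R_T\le175\,D\sqrt{S_T}+14\,\gamma_0G_T+\Big(M\Delta\wedge D\sqrt{MS_T}\Big)+4DA_T+128\,\rho DG_T.
\]
\end{theorem}

The proof, in Appendix~\ref{app:meta}, combines three lemmas. The first describes what a probe reveals and what it costs.

\begin{lemma}\label{lem:probe}
\emph{(a)} If $\textsc{Probe}(\lambda,\theta)$ succeeds at round $t$, then $\lambda\theta<D$, $\delta_t<\Delta$ and $\delta_t\le D\|g_t\|$.

\emph{(b)} Let $\mathcal F$ be the set of rounds $t\le T$ at which a probe fails, and let $(\lambda_t,\vartheta_t)$ be the arguments of that probe. Then
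\[
\sum_{t\in\mathcal F}(\delta_t\vee\Delta)\le D\Big(\sqrt{S_T}+\sum_{t\in\mathcal F}\vartheta_t\|g_t\|\Big)+2G_T\sum_{t\in\mathcal F}\lambda_t.
\]
\end{lemma}

By part (a), if the start-up ends, then $\gamma_0/I^3<D$ and $x_1$ is not a minimizer. In particular $g_1\ne0$, so $V$ and $\sigma$ are always positive. Also by part (a), a successful scouting probe leaves $r<D$. Note that $r$ never decreases.

Phase $1$ begins after the start-up, and each execution of Line~\ref{l:phase} \emph{completes} a phase and begins the next. Let $y_j$, $\sigma_j$ and $a_j$ be the values of $y$, $\sigma$ and $r$ when phase $j$ begins. For a complete phase, let $\mathcal G_j$ be its set of gradient rounds, let $n_j=|\mathcal G_j|$, and let $Q^{(j)}$ and $V^{(j)}$ be the final values of $Q$ and $V$. The next lemma is the core of the analysis.

\begin{lemma}\label{lem:phase}
\emph{(a)} For every phase $j$, we have $y_j\in\Theta$, $\|y_j-x_1\|\le a_j/3$, and
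\begin{equation}\label{eq:anchor}
f(y_j)-f(u)\le4\sigma_j\|u-x_1\|\quad\text{for all }u\in\Theta.
\end{equation}
\emph{(b)} For every complete phase $j$, we have $3\sqrt{V^{(j)}}<Q^{(j)}\le4\sqrt{V^{(j)}}$ and
\begin{equation}\label{eq:phase}
\sum_{t\in\mathcal G_j}\big(f(x_t)-f(u)\big)\le Q^{(j)}\Big(2\|u-x_1\|-\frac{a_j}3\Big)\quad\text{for all }u\in\Theta.
\end{equation}
In particular $a_j\le6D$.

\noindent\emph{(c)} A doubling round $t$ has $\delta_t\le\Delta$, and the doubled radius is less than $8D$. At all times, $r\le32D$.

\noindent\emph{(d)} If phases $j$ and $j+1$ are complete, then $n_{j+1}\ge\frac32n_j$.
\end{lemma}

\begin{proof}
We use two standard facts, proved as Lemmas~\ref{lem:query} and~\ref{lem:ada} in Appendix~\ref{app:aux}. First, for every round $t$ and every $u\in\Theta$,
\begin{equation}\label{eq:query}
\|p_t\|\le\|g_t\|,\qquad\|x_t-u\|\le\|w_t-u\|,\qquad f(x_t)-f(u)\le\ip{p_t}{w_t-u}.
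\end{equation}
Second, let $\mathcal I$ consist of all gradient rounds in some time interval, and let $V$ take its value after the last of them. Writing $q_t$ for the value of $q$ at round $t$,
\begin{equation}\label{eq:ada}
\Big\|\sum_{t\in\mathcal I}p_t\Big\|\le\sum_{t\in\mathcal I}q_t+3\sqrt V.
\end{equation}

\emph{Position of the anchors.} Each anchor is an average of points of $\Theta$. During a complete phase $j$, the radius is at most $a_{j+1}/4$. Hence $a_j\le a_{j+1}/4$ and, by~\eqref{eq:query}, $\|y_{j+1}-y_j\|\le a_{j+1}/4$. Since $y_1=x_1$, induction gives $\|y_{j+1}-x_1\|\le a_j/3+a_{j+1}/4\le a_{j+1}/3$.

\emph{Part (b).} Consider the first $n\ge1$ gradient rounds of any phase $j$, and relabel them $1,\dots,n$. Let $r_1\le\dots\le r_n$ be their radii, and put $r_0=a_j\le r_1$. Let $Q_i=q_1+\dots+q_i$, with $Q_0=0$, and let $P=p_1+\dots+p_n$. By~\eqref{eq:query}, $f(x_i)-f(u)\le\ip{p_i}{y_j-u}-r_iq_i$ for each of these rounds. Summation by parts gives
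\begin{equation}\label{eq:abel}
\sum_{i=1}^n\big(f(x_i)-f(u)\big)\le\|P\|\,\|y_j-u\|-a_jQ_n-\sum_{i=1}^n(r_i-r_{i-1})(Q_n-Q_{i-1}).
\end{equation}
Now let the phase be complete and $n=n_j$. The stopping rule and the monotonicity of $V$ give $Q_i\le3\sqrt{V^{(j)}}<Q_n$ for $0\le i<n$. So the last sum in~\eqref{eq:abel} is non-negative. Moreover, $q_n\le\|p_n\|\le\sqrt{V^{(j)}}$ yields $Q_n\le4\sqrt{V^{(j)}}$, and~\eqref{eq:ada} yields $\|P\|\le2Q_n$. Returning to the original numbering of the rounds, the right-hand side of~\eqref{eq:abel} is at most $2Q^{(j)}(\|u-x_1\|+a_j/3)-a_jQ^{(j)}$. This is~\eqref{eq:phase}. Its left-hand side is non-negative at $u=x_*$, whence $a_j\le6D$.

\emph{Part (a).} For $j=1$, \eqref{eq:anchor} follows from the subgradient inequality at $x_1$. For later phases, divide~\eqref{eq:phase} by $n_j$, then use Jensen's inequality and $2Q^{(j)}/n_j=4\sigma_{j+1}$.

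\emph{Part (c).} Let $t$ be a doubling round of phase $j$, queried at radius $r$. By~\eqref{eq:query} with $u=y_j$,
\[
f(x_*)\le f(x_t)\le f(y_j)-rq_t<f(y_j)-r\sigma_j.
\]
Inequality~\eqref{eq:anchor} at $u=x_*$ then gives $r<4D$. At $u=x_1$ it gives $f(y_j)\le f(x_1)$, so $\delta_t\le\Delta$. Within a phase, $r$ changes only by doubling or by successful scouting, so $r\le a_j\vee8D$ throughout phase $j$. For a complete phase, (b) therefore gives $a_{j+1}\le32D$. Finally, $a_1<D$.

\emph{Part (d).} Every gradient round of phase $j+1$ has $q_t\le\sigma_{j+1}$. Therefore
\[
n_{j+1}\,\frac{Q^{(j)}}{2n_j}\ge Q^{(j+1)}>3\sqrt{V^{(j)}}\ge\frac34\,Q^{(j)}.\qedhere
\]
\end{proof}

Comparing each phase with its successor turns Lemma~\ref{lem:phase} into a bound that does not depend on the number of phases.

\begin{lemma}\label{lem:grad}
The sum of $\delta_t$ over the gradient rounds $t\le T$ is at most $158\,D\sqrt{S_T}$.
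\end{lemma}

\subsection{Applications of Theorem~\ref{thm:meta}: choices of scouting}

The default sequences give Theorem~\ref{thm:main}; the calculation is in Appendix~\ref{app:cor}. Longer probes give the best possible coefficient in the additive term.

\begin{corollary}\label{cor:sharp}
Take $\theta_k=1/\log^2(k+2)$ and $m_k=2+\sum_{i\le k}\theta_i^2$. There is a bounded universal function $\varepsilon$, with $\varepsilon(x)\to0$ as $x\to\infty$, such that under Assumption~\ref{ass}, for all $\gamma_0>0$ and $T\ge1$,
\[
R_T\le175\,D\sqrt{S_T}+14\,\gamma_0G_T+\big(1+\varepsilon(D/\gamma_0)\big)\,D\Lambda G_T.
\]
\end{corollary}

A scouting probe may land well beyond $x_*$, which is undesirable if $f$ grows very fast. One can then switch scouting off.

\begin{corollary}\label{cor:stable}
Remove from Algorithm~\ref{algo} the conditional block that starts on Line~\ref{l:scout}. Under Assumption~\ref{ass}, we then have $\|x_t-x_1\|\le\gamma_0\vee43D$ for all $t$, and for all $T\ge1$,
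\[
R_T\le175\,D\sqrt{S_T}+14\,\gamma_0G_T+\big(f(x_1)-f(x_*)\big)\log_2^+(D/\gamma_0).
\]
\end{corollary}

For this variant, $S_T$ and $G_T$ involve only subgradients at points within distance $\gamma_0\vee43D$ of $x_1$.

\section{Matching lower bounds}\label{sec:lower}

Let $\Theta=\R$, $x_1=0$, and $f_D(x)=|x-D|-D$ for $D>0$. On these functions, $G_T=1$ and $S_T\le T$. In this section a method may be randomized, may depend on $T$ and $\gamma_0$, and observes $f(x_t)$ as well as $g_t$. The functions $f_D$ look linear until their minimizer is reached. This property was used in~\cite{MD24} to bound from below the optimization error of methods whose iterates grow at most exponentially. We need no growth restriction, because the regret itself penalizes long jumps.

\begin{theorem}\label{thm:lower}
Let $T\ge1$, $b>1$ and $\gamma_0>0$. If a method satisfies $\E R_T\le BD$ on $f_D$ for every $D\in[\gamma_0,\gamma_0b^{T+1}]$, then
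\[
B\ge T\,\frac{b-1}{b+T}.
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Fix $\gamma_0>0$, $C\ge1$ and a non-decreasing function $\psi$. Each hypothesis below is assumed on $f_D$ for all $D\ge\gamma_0$ and all $T\ge1$.
\begin{enumerate}
\item[(a)] If $\E R_T\le C(D\sqrt T+\gamma_0)+D\,\psi(D/\gamma_0)$, then $\liminf_{x\to\infty}\psi(x)/\Lambda(x)\ge1$.
\item[(b)] If $\E R_T\le C\gamma_0+D\,\psi(D/\gamma_0)\sqrt T$, then $\liminf_{x\to\infty}\psi(x)/\sqrt{\Lambda(x)}\ge1$.
\item[(c)] If $\max_{t\le T}|x_t|\le CD$ almost surely, then $\E R_T\ge DT/2$ at $D=\gamma_0(2C)^{T+1}$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:lower}. By (a) and (b), neither $\Lambda$ nor $\sqrt\Lambda$ in Theorem~\ref{thm:main} can be replaced by a function of smaller order. By (a), the coefficient $1$ in Corollary~\ref{cor:sharp} is exact, whatever the leading constant. By (c), an additive term of order $\Delta\log(D/\gamma_0)$ is necessary for methods that are confined as in Corollary~\ref{cor:stable}.

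\section{Discussion}

On a fixed convex function, the regret of tuned \textsc{AdaGrad} is attainable up to a universal constant and an additive term, with no prior information. The additive price of a small initial guess is asymptotically $DG_T\log(D/\gamma_0)/\log\log(D/\gamma_0)$. This answers the question of~\cite{CGS23}, with a bound smaller than any that holds against changing losses.

\medskip\noindent\textbf{Limitations.}\\
\textbf{1)} Unlike \textsc{Free AdaGrad}, our method is not a step-size rule for plain projected gradient descent. It moves its anchor, and some of its rounds serve only as tests, although all of them are charged.\\
\textbf{2)} The leading constant is large and was not optimized. Its best value is open, and we make no claim about practical performance.\\
\textbf{3)} The tests rely on exact subgradients of one function. The analysis does not cover stochastic oracles.

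\appendix

\section{Proofs for Section~\ref{sec:meta}}\label{app:meta}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
(a) By~\eqref{eq:query} with $u=x_*$ and the success condition,
\[
0\le\delta_t\le\ip{p_t}{x_1-x_*}+\lambda\ip{p_t}v<\|p_t\|(D-\lambda\theta).
\]
Hence $\lambda\theta<D$ and $\delta_t\le D\|g_t\|$. With $u=x_1$, we get $f(x_t)-f(x_1)\le\lambda\ip{p_t}v<0$.

(b) For $t\in\mathcal F$, \eqref{eq:query} gives $\delta_t\le\ip{p_t}{x_1-x_*}+\lambda_tG_T$ and $\|x_t-x_1\|\le\lambda_t$. The subgradient inequality at $x_1$ gives $\Delta\le\delta_t+\ip{g_1}{x_1-x_t}\le\delta_t+\lambda_tG_T$. Thus
\[
\sum_{t\in\mathcal F}(\delta_t\vee\Delta)\le D\,\Big\|\sum_{t\in\mathcal F}p_t\Big\|+2G_T\sum_{t\in\mathcal F}\lambda_t.
\]
The vector $\sum_{t\in\mathcal F}p_t$ is the value of $W$ after round $T$. It remains to show that $\|W\|\le\alpha+\sqrt\beta$ at all times, where $\alpha$ and $\beta$ are the sums of $\vartheta_t\|p_t\|$ and of $\|p_t\|^2$ over past failures. This holds initially. A failure at round $t$ implies $\ip{p_t}W\le\vartheta_t\|p_t\|\|W\|$. With $\alpha'=\alpha+\vartheta_t\|p_t\|$, we obtain
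\[
\|W+p_t\|^2\le\big(\|W\|+\vartheta_t\|p_t\|\big)^2+\|p_t\|^2\le\big(\alpha'+\sqrt\beta\big)^2+\|p_t\|^2\le\Big(\alpha'+\sqrt{\beta+\|p_t\|^2}\Big)^2,
\]
which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Round $1$ is a probe, so $V\le S_T$ up to the end of round $T$. Let $J\ge0$ be the number of phases completed by then.

\medskip\noindent\textbf{Complete phases.} For $j\le J$, let $F_j$ be the mean of $\delta_t$ over $\mathcal G_j$. We have $Q^{(j)}\le4\sqrt{S_T}$, so~\eqref{eq:phase} with $u=x_*$ gives
\begin{equation}\label{eq:direct}
n_jF_j\le8D\sqrt{S_T}.
\end{equation}
For $j<J$, the point $y_{j+2}$ is the average of the $x_t$ over $\mathcal G_{j+1}$, so $f(y_{j+2})-f(x_*)\le F_{j+1}$. Apply~\eqref{eq:phase} with $u=y_{j+2}$, and use $\|y_{j+2}-x_1\|\le a_{j+2}/3$:
\begin{equation}\label{eq:chain}
n_j(F_j-F_{j+1})\le\tfrac83\,a_{j+2}\sqrt{S_T}.
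\end{equation}
By Lemma~\ref{lem:phase}(d), $N_j=n_1+\dots+n_j$ is at most $3n_j$. If $J\ge3$, summation by parts, \eqref{eq:direct} and~\eqref{eq:chain} yield
\[
\sum_{j=1}^{J-2}n_jF_j=N_{J-2}F_{J-2}+\sum_{j=1}^{J-3}N_j(F_j-F_{j+1})\le\Big(24D+8\sum_{i=1}^{J-1}a_i\Big)\sqrt{S_T}\le40D\sqrt{S_T}.
\]
The last step uses $\sum_{i<J}a_i\le a_J/3\le2D$, which follows from $a_{i+1}\ge4a_i$ and $a_J\le6D$. For any $J$, at most two complete phases remain, and~\eqref{eq:direct} applies to each. The complete phases therefore contribute at most $56D\sqrt{S_T}$.

\medskip\noindent\textbf{The unfinished phase.} Suppose that phase $j=J+1$ has $n\ge1$ gradient rounds up to time $T$. Use the notation of~\eqref{eq:abel}, and let $V$ take its value after the last of these rounds. The phase is not complete, so $Q_n\le3\sqrt V$. By~\eqref{eq:ada},
\[
\|P\|\le6\sqrt V,\qquad-Q_n\le3\sqrt V-\|P\|,\qquad-(Q_n-Q_{i-1})\le3\sqrt V\quad(1\le i\le n).
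\]
Inserting these bounds in~\eqref{eq:abel} with $u=x_*$, we see that the phase contributes at most
\[
\|P\|\Big(D+\frac{a_j}3\Big)+a_j\big(3\sqrt V-\|P\|\big)+3(r_n-a_j)\sqrt V\le D\|P\|+3r_n\sqrt V\le102D\sqrt{S_T},
\]
since $r_n\le32D$. The two contributions add up to $158D\sqrt{S_T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Every round is a gradient round, a doubling round, a successful probe or a failed probe. Lemma~\ref{lem:grad} covers the first kind. Only rounds $t\le T$ are considered below.

\medskip\noindent\textbf{Number of scouting probes.} Let $r^{(k)}$ be the value of $r$ when the $k$th scouting probe is called. This call directly follows a doubling or a successful scouting probe, so $\gamma_0\le r^{(k)}<8D$. Furthermore $r^{(k+1)}\ge2r^{(k)}$: either probe $k$ succeeds and $m_k\ge2$, or a doubling occurs before probe $k+1$. Consequently there are at most $K$ scouting probes, and $\sum_kr^{(k)}\le16D$.

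\medskip\noindent\textbf{Successful probes.} At most one start-up probe succeeds, at a cost of at most $\Delta$. Suppose that $s\ge1$ scouting probes succeed. Since $(m_k)$ is non-decreasing, the radius after the last of them is at least $\gamma_0m_1\cdots m_s$. This radius is less than $D$, so $s\le M$. By Lemma~\ref{lem:probe}(a) and the Cauchy--Schwarz inequality, these probes cost at most $M\Delta\wedge D\sqrt{MS_T}$.

\medskip\noindent\textbf{Failed probes.} Put $\Phi=\sum_{t\in\mathcal F}(\delta_t\vee\Delta)$. The start-up probes contribute at most $\pi\sqrt{S_T/6}$ to $\sum_{\mathcal F}\vartheta_t\|g_t\|$, by Cauchy--Schwarz, and at most $\pi^2\gamma_0/6$ to $\sum_{\mathcal F}\lambda_t$. The scouting probes contribute at most $A_T$ and $16\rho D$ to these two sums. Lemma~\ref{lem:probe}(b) gives
\begin{equation}\label{eq:fail}
\Phi\le2.3\,D\sqrt{S_T}+3.3\,\gamma_0G_T+DA_T+32\,\rho DG_T.
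\end{equation}

\medskip\noindent\textbf{Doubling rounds.} There are none unless the start-up has ended. In that case, $I-1$ start-up probes have failed, and the initial radius is $\gamma_0/I^3$. So at most $3\log_2I\le3(I-1)$ doublings leave $r<\gamma_0$. Each of the other doublings, except possibly the last, is followed by a failed scouting probe before the next doubling. Hence there are at most $3|\mathcal F|+1$ doubling rounds. By Lemma~\ref{lem:phase}(c), they cost at most $(3|\mathcal F|+1)\Delta\le3\Phi+\Delta$.

\medskip\noindent\textbf{Conclusion.} Altogether,
\[
R_T\le158\,D\sqrt{S_T}+4\Phi+2\Delta+\Big(M\Delta\wedge D\sqrt{MS_T}\Big).
\]
The theorem follows from~\eqref{eq:fail} and $\Delta\le D\sqrt{S_T}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and of Corollaries~\ref{cor:sharp} and~\ref{cor:stable}}\label{app:cor}

Let $\ell=\log\big(16\vee(D/\gamma_0)\big)$. Then $\Lambda=\ell/\log\ell\ge1$, $\ell\le K\le3\ell$, and $\sum_{k\le M}\log m_k\le\ell$.

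\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $m_k=2k^{1/6}$, we have $\log(M!)\le6\ell$. If $M\ge e\sqrt\ell$, then $\log(M!)\ge M\log(M/e)\ge\frac M2\log\ell$, so $M\le12\Lambda$. Otherwise $M<e\sqrt\ell\le e\Lambda$, because $\log\ell\le\sqrt\ell$. Next,
\[
\sum_{k\le K}\theta_k\le\tfrac65K^{5/6}\le c\Lambda,\qquad\sum_{k\le K}\theta_k^2\le\tfrac32K^{2/3}\le c\Lambda,\qquad\rho=2K^{1/3}\le c\sqrt\Lambda.
\]
We also have $\Delta\le DG_T$ and $\sqrt\Lambda\,G_T\le\Lambda G_T\wedge\sqrt{\Lambda S_T}$. Each of the last three terms in Theorem~\ref{thm:meta} is therefore at most $cD\big(\Lambda G_T\wedge\sqrt{\Lambda S_T}\big)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The last three terms in Theorem~\ref{thm:meta} add up to at most
\[
DG_T\Big(M+4\sum_{k\le K}\theta_k+128\rho\Big).
\]
The bracket depends only on $D/\gamma_0$ and is bounded on bounded ranges. It suffices to show that it is at most $(1+o(1))\Lambda$ as $\ell\to\infty$.

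For fixed $\alpha>0$, splitting the sum at $\sqrt K$ shows that $\sum_{k\le K}\log^{-\alpha}(k+2)=O(K/\log^\alpha K)$. Thus $\sum_{k\le K}\theta_k$ and $\rho=m_K/\theta_K$ are both $O(K/\log^2K)=o(\Lambda)$.

For $M$, there is nothing to prove if $M\le\Lambda$. Otherwise, $m_k\ge k\theta_k^2$ gives
\[
\ell\ge M\big(\log M-1-4\log\log(M+2)\big)\ge(1-o(1))\,M\log\Lambda=(1-o(1))\,M\log\ell,
\]
so that $M\le(1+o(1))\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
The proofs of Lemmas~\ref{lem:probe}--\ref{lem:grad} apply unchanged. The start-up probes lie within $\gamma_0$ of $x_1$. Every other round has $\|x_t-x_1\|\le\|y-x_1\|+r\le4r/3\le43D$.

Bound~\eqref{eq:fail} now holds without its last two terms. As before, at most $3|\mathcal F|$ doublings leave $r<\gamma_0$. The others leave $r\in[\gamma_0,8D)$, so there are at most $K$ of them. Counting the successful start-up probe, we get
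\[
R_T\le158\,D\sqrt{S_T}+4\Phi+(K+1)\Delta.
\]
We conclude with $(K+1)\Delta\le5D\sqrt{S_T}+\Delta\log_2^+(D/\gamma_0)$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\xi_1,\dots,\xi_T$ be the points that the method plays when it receives the values and derivatives of $x\mapsto-x$. This function agrees with $f_D$ on $(-\infty,D)$. With the same random seed, the run on $f_D$ thus follows $(\xi_t)$ up to and including the first $\xi_t\ge D$.

Put $D_i=\gamma_0b^i$. For $0\le i<T$, let $E_i$ be the event that some $\xi_t$ is at least $D_i$ and that the first such point is at least $D_{i+1}$. On $E_i$, the regret on $f_{D_i}$ is at least $(b-1)D_i$. The regret is non-negative, so $\mathbb P(E_i)\le B/(b-1)$.

Let $\tau$ be the number of points played strictly before the first $\xi_t\ge D_T$, with $\tau=T$ if there is no such point. We claim that
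\begin{equation}\label{eq:tau}
\tau\ge T-\sum_{i=0}^{T-1}\mathbf 1_{E_i}.
\end{equation}
This is clear if $D_T$ is never reached. Otherwise, take any $i<T$ for which $E_i$ does not occur. The first $\xi_t\ge D_i$ lies in $[D_i,D_{i+1})$, so it is among the first $\tau$ points. These intervals are disjoint, which proves~\eqref{eq:tau}.

On $f_{D_{T+1}}$, each of the first $\tau$ points costs at least $D_{T+1}-D_T=(1-1/b)D_{T+1}$. Hence
\[
B\ge\Big(1-\frac1b\Big)\E\tau\ge\Big(1-\frac1b\Big)T\Big(1-\frac B{b-1}\Big)=\frac{T(b-1)-TB}b.
\]
Rearranging gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
For large $x$, take $b=\log x$ and $T=\lfloor\Lambda(x)\rfloor-1$. Then $b^{T+1}\le x$ and $T/b\to0$, so $T(b-1)/(b+T)=(1-o(1))\Lambda(x)$. Apply Theorem~\ref{thm:lower} with $B=C(\sqrt T+1)+\psi(x)$ to get (a), and with $B=C+\psi(x)\sqrt T$ to get (b).

For (c), take $b=2C$ in the preceding proof. On $E_i$, the run on $f_{D_i}$ plays a point of size at least $2CD_i$, so $\mathbb P(E_i)=0$. By~\eqref{eq:tau}, $\tau=T$ almost surely. The regret on $f_{D_{T+1}}$ is then at least $T(1-1/b)D_{T+1}\ge TD_{T+1}/2$.
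\end{proof}

\section{Auxiliary results}\label{app:aux}

The two lemmas below are known; see~\cite{Cut20} for the first and~\cite{SM10,DHS11} for the argument of the second. We include their short proofs.

\begin{lemma}\label{lem:query}
The inequalities~\eqref{eq:query} hold for every round $t$ and every $u\in\Theta$.
\end{lemma}

\begin{proof}
The vector $p_t$ is either $g_t$ or the projection of $g_t$ onto $\nu_t^\perp$. Hence $\|p_t\|\le\|g_t\|$, and in both cases $\ip{p_t}{\nu_t}\ge0$. The second inequality holds because $\Proj_\Theta$ is non-expansive. The optimality condition for the projection gives $\ip{\nu_t}{x_t-u}\ge0$. Therefore
\[
\ip{p_t}{w_t-u}=\|w_t-x_t\|\ip{p_t}{\nu_t}+\ip{p_t}{x_t-u}\ge\ip{g_t}{x_t-u}\ge f(x_t)-f(u).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ada}
Inequality~\eqref{eq:ada} holds for the set $\mathcal I$ of gradient rounds in any time interval.
\end{lemma}

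\begin{proof}
The variables $z$ and $V$ change only in gradient rounds. Relabel the rounds of $\mathcal I$ as $1,\dots,n$, so that $z_{i+1}=\Proj_{\mathbb B}(z_i-p_i/\sqrt{V_i})$ and $V_i=V_{i-1}+\|p_i\|^2$, with $V_0>0$. For $v\in\mathbb B$, non-expansiveness gives
\[
\ip{p_i}{z_i-v}\le\frac{\sqrt{V_i}}2\big(\|z_i-v\|^2-\|z_{i+1}-v\|^2\big)+\frac{\|p_i\|^2}{2\sqrt{V_i}}.
\]
Since $(V_i)$ is non-decreasing and $\|z_i-v\|\le2$, the first terms sum to at most $2\sqrt{V_n}$. The second term is at most $\sqrt{V_i}-\sqrt{V_{i-1}}$. Thus
\[
-\sum_{i=1}^nq_i-\Big\langle\sum_{i=1}^np_i,\,v\Big\rangle\le3\sqrt{V_n},
\]
and the choice $v=-\unit\big(\sum_ip_i\big)$ gives~\eqref{eq:ada}.
\end{proof}

\end{document}
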